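# Rerooting Levin Tree Search without Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The √LTS algorithm (Orseau, Hutter and Lelis, 2024) shares time between Levin tree searches rooted at all visited nodes, in proportion to rerooting weights. Its guarantee depends on these weights only through pairwise ratios. We ask whether the weights need to exist. We replace the rerooter with a *judge* that compares two visited nodes and may contradict itself. Let $A$ be the √LTS bound with the judge's answers in place of the ratios, evaluated on the nodes that the algorithm visits.

- If the judge returns reciprocal odds, however inconsistent, $2A$ search steps suffice.
- If it only names a winner, with arbitrary cycles, $O(A\log A)$ steps suffice.
- If it is a ranking, $A(1+\ln A)$ steps suffice. This is optimal for deterministic algorithms, including the leading constant. It matches the √LTS bound, up to the logarithm, for all monotone transformations of the weights at once.

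For general judges, we determine the worst-case overhead up to a logarithmic factor, and show that this factor is sometimes needed. For judges that name a winner, a randomized variant with a given budget needs only polylogarithmically many comparisons per round, at the cost of one more logarithmic factor.

## 1 Introduction

Levin Tree Search (LTS) follows a policy and comes with a bound on its number of node visits (Orseau et al., 2018). The √LTS algorithm can improve on it exponentially by starting a new LTS at every visited node (Orseau, Hutter and Lelis, 2024). It needs a *rerooter*, which gives each node $v$ a weight $w_v$. Its guarantee can be read as a bill. While the search is solving a subtask that takes $\tau$ steps from a node $u$, each visited node $v$ may waste $\tau\,w_v/w_u$ steps.

Only the ratios $w_v/w_u$ appear on this bill, and only for nodes $u$ on the solution path. Yet the algorithm needs one consistent numerical scale for the whole tree. A person, a language model or a pairwise classifier may be able to say which of two partial solutions looks better without having such a scale. Is that enough?

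**Example 1 (A judge with cycles).** The search space is an infinite binary tree with a uniform policy, and the solution is at depth 1000. Its ancestors at depths $0,10,\dots,990$ are the *helpful clues*. They carry no visible mark, but a judge names a winner for any two visited nodes. At most 1000 nodes, counting the clues themselves, beat some helpful clue. All other answers are arbitrary.

If every comparison were available in advance, sorting by number of losses would put the helpful clues among the first 2000 nodes, and we could give those nodes weight 1. Counting losses during the search fails. Suppose the root loses to two nodes and the search then meets a branch of decoys. Each decoy is the first child of the previous one, loses to the root, and beats every other node visited before it. After two decoys, the newest has one loss and every other node has at least two. A search that works on the node with fewest losses follows the decoys forever.

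Theorem 7 finds the solution in fewer than $2^{28}$ steps, whatever the arbitrary answers are.

We show that the √LTS guarantee needs neither consistency nor magnitudes. Let $A$ be the bill with the judge's answer in place of $w_v/w_u$ (Definition 3). Our deterministic algorithms have the following bounds on the number $s$ of steps.

| The judge returns | Bound on $s$ | Result |
|---|---|---|
| reciprocal odds, possibly inconsistent | $2A$ | Theorem 6 |
| a winner, possibly with cycles | $4A\log_2(10A)$ | Theorem 7 |
| a winner, transitively | $A(1+\ln A)$ | Theorem 9 |
| anything, with width $K$ (Definition 2) | $KA(1+\log_2 s)$ | Theorem 11 |

The first three rows say that dropping consistency costs at most a constant factor, and that dropping magnitudes costs a logarithm. Theorem 4 shows that this logarithm is unavoidable.

The closest results are the guarantee of Orseau, Hutter and Lelis (2024) and its sequels. Tuero et al. (2026) derive weights from clusters and from heuristic values, and prove a bound for the sum of two rerooters. Orseau, Hutter and Lelis (2026) learn the weights. They also show that, for any best-first order, some policy and weights emulate it within a logarithmic factor. All these bounds concern one numerical rerooter supplied to the algorithm. Corollary 10 gives the √LTS bound, up to a logarithm, for the best monotone recalibration in hindsight.

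Chrestien et al. (2023) characterize by a ranking condition the heuristics with which forward search expands only an optimal path. Pairwise comparisons have been used to guide the reasoning of language models (Zhang et al., 2024), and Beretta et al. (2021) find the player with fewest losses in a fixed tournament. We know of no earlier bound on node visits for a comparator with arbitrary cycles.

We borrow several tools. Maximal lotteries are due to Kreweras (1965) and Fishburn (1984), and Dudík et al. (2015) use them for non-transitive duelling bandits. Logarithmic overheads for unknown budgets go back at least to Luby et al. (1993), and Bartlett et al. (2019) allocate effort harmonically by rank in black-box optimization. We also use multilevel feedback queues, virtual time and busy periods from scheduling, and periodic rebuilding in the style of Bentley and Saxe (1980).

Section 2 defines judges and the bill, and Section 3 gives lower bounds. Section 4 treats inconsistent judges. Section 5 treats rankings and general judges. Section 6 reduces the number of comparisons.

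## 2 Notation and Background

The search tree has root $n_1$, and every node has finitely many children. We write $u\prec v$ if $u$ is a strict ancestor of $v$. The $t$-th distinct node that an algorithm visits is $n_t$. A node can be visited only after its parent. We use no stopping criterion, so our bounds apply to any node of interest.

Given a policy $\pi$, the LTS rooted at $v$ enumerates strict descendants $v[1],v[2],\dots$ of $v$, each after its parent. We write $\tau(v,n)=j$ if $n=v[j]$. Orseau, Hutter and Lelis (2024) show that
$$\tau(v,n)\;<\;\tfrac{\lambda}{\pi}(n;v)=\sum_{v\preceq n'\preceq n}\frac1{\pi(n'\mid v)}.$$
Our upper bounds are stated with $\tau$, so they also hold with $\frac\lambda\pi$, and for any other base search.

Our algorithms keep an *effort* $e_v$ for each visited node, initially 0. A *step on $v$* increases $e_v$ by one and visits $v[e_v]$, if that node exists and is new. After $s$ steps, at most $s+1$ nodes have been visited.

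**Definition 2 (Judge).** A *judge* is a function $\varphi(v,u)\in[0,\infty]$ with $\varphi(u,u)=1$, which the algorithm can evaluate on visited nodes.

- It is an *odds judge* if $\varphi(u,v)\varphi(v,u)\ge1$ for all $u,v$, where $0\cdot\infty$ counts as 1.
- It is a *comparator* if it takes values in $\{0,1\}$ and $\varphi(u,v)+\varphi(v,u)\ge1$ for all $u,v$. We say that $v$ *beats* $u$ if $\varphi(v,u)=1$. Every node beats itself, and tied nodes beat each other.
- It is a *ranking* if it is a transitive comparator.

The *width* $K$ of a judge is the supremum, over finite sets $S$ of nodes, of
$$K(S)=\sum_{u\in S}\frac1{\sum_{v\in S}\varphi(v,u)}.$$

Positive weights give the odds judge $\varphi(v,u)=w_v/w_u$, which has width 1. More generally, $\varphi=\exp g$ is an odds judge for every antisymmetric function $g$. A strict ranking of $R$ nodes has width $1+\frac12+\dots+\frac1R$. Sums like $K(S)$ also appear in bandits with feedback graphs (Alon et al., 2017).

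A *subtask decomposition* is a chain $n_1=u_1\prec\dots\prec u_m$, with $m\ge2$ and finite costs $\tau_i=\tau(u_i,u_{i+1})$. The algorithm does not know it. Until $u_m$ is visited, the deepest visited $u_i$ is called *active*. Since $u_{i+1}$ has not been visited, the active node satisfies
$$e_{u_i}+1\le\tau_i. \tag{1}$$

**Definition 3 (Charge).** The *demand* $D_v$ of a visited node $v$ is the largest value of $\varphi(v,u_i)\,\tau_i$ over the nodes $u_i$ that have been active at some moment since $v$ was visited. The *charge* is $\sum_vD_v$. We write $A_s$ for the charge just before step $s$.

Demands never decrease, and $A_s\ge1$. If $u_i=n_{T_i}$ and $T=T_m$, the charge just before $u_m$ is visited is
$$A=\sum_{t<T}\ \max_{i<m:\ t<T_{i+1}}\varphi(n_t,u_i)\,\tau_i. \tag{2}$$
This formula makes sense for any tree search algorithm.

The main guarantee of √LTS (Orseau, Hutter and Lelis, 2024, Theorem 11) is exactly $T\le A$, with $\varphi(v,u)=w_v/w_u$ and with $\frac\lambda\pi(u_{i+1};u_i)$ in place of $\tau_i$. As in that theorem, $A$ is evaluated on the algorithm's own visits, and it is uninformative if the judge favours too many misleading nodes.

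Our deterministic upper bounds hold for **every** subtask decomposition and every step $s$ up to and including the one that visits $u_m$. At that step, $A_s=A$ and $T\le s+1$.

## 3 Lower Bounds

The following bounds hold even if the tree and the judge are disclosed in advance.

**Theorem 4.** In each case below, there is a finite tree with a uniform policy and a judge such that every deterministic algorithm that visits the whole tree has a node $n_T$, with a subtask decomposition, satisfying the stated bounds.

(a) Let a judge on a finite set $S$ and $\varepsilon>0$ be given. The judge on the tree extends it, with width larger by at most 2. For some $B$, we have $A\le B$ and $T\ge(K(S)-\varepsilon)B$.

(b) Let a large integer $B$ be given. The judge is a ranking, $A\le B$, and $T\ge(1-o(1))B\ln B$.

(c) Let an integer $L\ge1$ be given. The judge has width at most 4, $A\le4^{L+1}$, and $T\ge L4^L$. The tree has $O(L4^L)$ nodes, so $T=\Omega(A\log T)$.

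For a randomized algorithm, some node satisfies the bound on $A$ in every run, and half the bound on $T$ in expectation.

*Proof.* For (a) and (b), the children of the root form a set $S$ of size $R$. Below each child hangs a chain of $B$ further nodes. Let $Z$ be the set of these chain nodes. For the node $z$ at distance $j$ below $u\in S$, use the decomposition $n_1\prec u\prec z$. Then $\tau_1\le R$ and $\tau_2=j$.

(a) Set $\varphi=1$ on $Z\times Z$, and $\varphi=0$ between any two of the groups $\{n_1\}$, $S$, $Z$. The two new groups add at most 1 each to the width. With $\Phi(u)=\sum_{v\in S}\varphi(v,u)$, the charge of $z$ is at most $R+j\Phi(u)$. So at least
$$\sum_{u\in S}\left\lfloor\frac{B-R}{\Phi(u)}\right\rfloor\ \ge\ (B-R)K(S)-R$$
nodes have charge at most $B$ in every run. Take $B$ large, and let $n_T$ be the last of these nodes to be visited.

(b) Rank the root first, then $S$ in a strict order, then $Z$ tied in last place. If $u$ is the $r$-th node of $S$, the charge of $z$ is at most $R+(r+1)j$. With $R=\lfloor B/\ln B\rfloor$, the number of nodes of charge at most $B$ is at least
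$$\sum_{r=1}^R\left\lfloor\frac{B-R}{r+1}\right\rfloor=(1-o(1))B\ln B.$$
Again take the last one visited.

(c) Let $B=4^L$. The root has $L$ children, and the $\ell$-th child starts a chain with positions $0,\dots,B$. The *markers* of chain $\ell$ are its positions divisible by $4^\ell$. For distinct markers $v$ of chain $k$ and $u$ of chain $\ell$, set
$$\varphi(v,u)=\begin{cases}2^{k-\ell}&\text{if }k>\ell,\\ \infty&\text{if }k=\ell\text{ and }u\prec v,\\0&\text{otherwise.}\end{cases}$$
Set $\varphi=1$ among the chain nodes that are not markers, and $\varphi=0$ on all remaining pairs of distinct nodes.

Consider any set of nodes. The root and the non-markers contribute at most 2 to its width. In each chain, only the deepest marker of the set contributes. If that chain is the $j$-th highest-numbered one containing a marker of the set, the contribution is at most $2^{1-j}$. So the width is at most 4.

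For the end of chain $\ell$, take as decomposition the root followed by the markers of that chain. The root has demand at most $L$. These markers have total demand $B$, because a marker is visited only after the earlier ones have ceased to be active. Chain $k>\ell$ has at most $2B/4^k$ markers, each of demand at most $2^{k+\ell}$. All other demands are 0. Hence
$$A\le L+B+2B\sum_{k>\ell}2^{\ell-k}\le4B.$$
The last chain end to be visited has $T\ge LB$.

For randomized algorithms, average $T$ over the candidate nodes. In (a) and (b), their visit indices are distinct. In (c), the $j$-th chain end to be visited has $T\ge jB$. ∎

## 4 The Lottery Algorithm and its Guarantee

When comparisons have cycles, there may be no best node to work on. There is always a good mixture of nodes, by the classical argument for maximal lotteries.

**Lemma 5 (Lottery).** Let $\rhd$ be a relation on a finite nonempty set such that $u\rhd v$ or $v\rhd u$ for all $u,v$, including $u=v$. Then some probability vector $x$ satisfies $\sum_{v\rhd u}x_v\ge\frac12$ for every $u$.

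*Proof.* Let $M_{vu}=1$ if $v\rhd u$, and $M_{vu}=0$ otherwise. All entries of $M+M^\top$ are at least 1, so $y^\top My\ge\frac12$ for every probability vector $y$. Hence $\min_y\max_xx^\top My\ge\frac12$. Apply the minimax theorem. ∎

We call $x$ a *lottery* for $\rhd$. It can be computed by linear programming. We will not sample from it. Instead, we use it to pour *credit* into the nodes, and a step costs one unit of credit.

### 4.1 Inconsistent Odds

For an odds judge, we compare nodes in light of the effort they have already received:
$$v\rhd u\iff e_v+1\le\varphi(v,u)\,(e_u+1). \tag{3}$$
If this failed in both directions, both odds would be finite with product less than 1. So Lemma 5 applies.

**Algorithm 1 (Lottery).** Each visited node has a credit, initially 0. Repeat:

1. Compute a lottery $x$ for (3) on the visited nodes.
2. Raise the credit of each $v$ at rate $x_v$, until some credit equals 1. This may take no time.
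3. Choose one node with credit 1, reset its credit to 0, and perform a step on it.

**Theorem 6 (Odds guarantee).** For every odds judge, Algorithm 1 satisfies $s\le2A_s$.

*Proof.* Let $D_v$ be the demands just before step $s$. At any earlier moment, let $u_i$ be the active node. At least half of the credit being poured goes to nodes $v\rhd u_i$. By (1) and (3), these nodes satisfy
$$e_v+1\le\varphi(v,u_i)\,\tau_i\le D_v.$$
A node receives at most one unit of credit for each value of its effort. So it receives at most $D_v$ units while $e_v+1\le D_v$. The total credit poured is therefore at most $2\sum_vD_v$, and $s$ steps require at least $s$ units. ∎

Thus the full √LTS bound survives, within a factor 2, for odds that no weights can represent. Odds between two nodes outside the decomposition do not enter (2).

### 4.2 Winners Only

A comparator does not say how much more effort the winner deserves. We therefore compare only nodes of similar effort.

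**Algorithm 2 (Lotteries by class).** A node is in *class* $\ell\ge0$ when $2^\ell\le e_v+1<2^{\ell+1}$. Fix rates $p_\ell>0$. Run Algorithm 1, except that each nonempty class $\ell$ pours credit at total rate $p_\ell$, using a lottery for the relation "beats" on its own members.

**Theorem 7 (Comparator guarantee).** For every comparator, Algorithm 2 satisfies
$$s\le4A_s\log_2(10A_s)\qquad\text{if all }p_\ell=1,$$
and
$$s\le4A_s\Big(2+\log_2\max_i\tau_i\Big)^2\qquad\text{if }p_\ell=\frac1{(\ell+1)(\ell+2)}.$$

*Proof.* Let $N_\ell$ be the number of nodes with $D_v\ge2^\ell$ just before step $s$. Then
$$\sum_\ell2^\ell N_\ell\le2A_s. \tag{4}$$
Let $V_\ell$ be the pouring time, before step $s$, during which the active node is in class $\ell$. Let $V=\sum_\ell V_\ell$.

While the active node $u_i$ is in class $\ell$, the members of that class that beat it receive credit at total rate at least $p_\ell/2$. By (1), each of them has $D_v\ge\tau_i\ge2^\ell$. A node receives at most $2^\ell$ units during its stay in class $\ell$. Hence
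$$V_\ell\,p_\ell/2\le2^\ell N_\ell.$$

If all $p_\ell=1$, then (4) gives $V\le4A_s$. No effort exceeds $V$, so at most $1+\log_2(V+1)$ classes are ever occupied. The total credit is at most $V(1+\log_2(V+1))\le4A_s\log_2(10A_s)$.

The second choice of rates sums to 1, so $s\le V$. Moreover, $V_\ell=0$ unless $2^\ell\le\max_i\tau_i$, in which case $1/p_\ell\le(2+\log_2\max_i\tau_i)^2$. Apply (4). ∎

The first bound is optimal up to a constant by Theorem 4(b). The second has constant overhead when the subtask costs are bounded.

**Example 1 (continued).** Every $\tau_i$ is less than $2^{11}$, and at most 1000 nodes have a nonzero demand. So $A_s\le1000\cdot2^{11}$ at all times, and the first bound gives $s<2^{28}$.

## 5 Rankings and General Judges

Our next algorithm accepts any judge. It maintains a clock that is a lower bound on the charge of every unfinished decomposition.

Let $b(v)$ be the first step at which $v$ is available. Thus $b(n_1)=1$, and $b(v)=r+1$ if $v$ is first visited at step $r$.

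**Algorithm 3 (Clock).** Set $C_0=0$. Before step $s$, give each visited node $u$ the deadline
$$\delta_s(u)=\max_{1\le r\le s}\Big[\,C_{r-1}+(e_u+1)\sum_{v:\ r\le b(v)\le s}\varphi(v,u)\Big]. \tag{5}$$
Perform a step on a node of smallest deadline, and set $C_s$ to that deadline.

**Lemma 8 (The clock is a lower bound).** We have $C_{s-1}\le C_s\le A_s$.

*Proof.* The term $r=s$ of (5) gives the first inequality. For the second, use induction with $A_0=0$. Let $u_i$ be the active node, and $D_v$ the demands, just before step $s$. For every $r\le s$,
$$C_{r-1}\le A_{r-1}\le\sum_{b(v)<r}D_v.$$
By (1), we also have $(e_{u_i}+1)\varphi(v,u_i)\le D_v$ for every visited $v$. So $C_s\le\delta_s(u_i)\le A_s$. ∎

It remains to bound the number of steps by the clock.

**Theorem 9 (Ranking guarantee).** For every ranking, Algorithm 3 satisfies
$$s\le\sum_{j=1}^{A_s}\left\lfloor\frac{A_s}j\right\rfloor\le A_s(1+\ln A_s).$$

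*Proof.* Fix $j\ge1$, and let $S$ be the set of nodes with effort at least $j$ after step $s$. We show that $j|S|\le C_s$. Summing $|S|$ over $j$ gives $s$, so the theorem then follows from Lemma 8.

Set $r_0=0$ and $S_k=\{v\in S:b(v)>r_k\}$. If $S_k$ is nonempty, transitivity gives a node $u\in S_k$ that is beaten by all of $S_k$. Let $r_{k+1}$ be the step at which the effort of $u$ became $j$. Then $r_k<b(u)\le r_{k+1}\le s$, so $u\notin S_{k+1}$ and the process ends.

Every node of $S_k\setminus S_{k+1}$ beats $u$ and has $r_k<b(v)\le r_{k+1}$. The term $r=r_k+1$ of (5), at step $r_{k+1}$, therefore gives
$$C_{r_{k+1}}\ge C_{r_k}+j\,|S_k\setminus S_{k+1}|.$$
Sum over $k$. ∎

By Theorem 4(b), no deterministic algorithm has a smaller leading constant. The result also applies when weights are available but their scale is doubtful.

**Corollary 10 (All calibrations at once).** Given weights $w$, run Algorithm 3 with the ranking in which $v$ beats $u$ if $w_v\ge w_u$. Let $f\ge0$ be any nondecreasing function that is positive on the weights of $u_1,\dots,u_{m-1}$. Let $A^f$ be (2), evaluated on this run with $\varphi(v,u)=f(w_v)/f(w_u)$. Then
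$$T\le1+A^f(1+\ln A^f).$$

*Proof.* If $w_v\ge w_{u_i}$, then $f(w_v)/f(w_{u_i})\ge1$. So the charge of the ranking is at most $A^f$. ∎

For instance, the heuristic rerooter of Tuero et al. (2026) has a temperature parameter that does not affect the ranking. One run of Algorithm 3 satisfies the bound for every temperature.

The factor $\ln A^f$ is also optimal. In the proof of Theorem 4(b), give weight $R+j$ to the root, weight $j$ to the first $r$ nodes of $S$, and weight 0 to the rest. These weights respect the ranking and give $A^f\le R+(r+1)j$.

For a general judge, Theorem 4(a) shows that the width is an obstacle. Up to a logarithm, it is the only one.

**Theorem 11 (General guarantee).** For every judge of width $K$, Algorithm 3 satisfies $s\le KA_s(1+\log_2s)$. The algorithm does not need to know $K$.

*Proof.* Assume that $K$ and $A_s$ are finite. Let $e_u$ be the efforts after step $s$. If $e_u>0$, let $c(u)$ be the last step on $u$, and call $[b(u),c(u)]$ the *life* of $u$.

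We claim that, if an interval $[x,y]\subseteq[1,s]$ contains fewer than $2^k$ integers, the nodes whose lives lie in it have total effort at most $kK(C_y-C_{x-1})$. This is trivial for an empty interval, which covers $k=0$.

Otherwise, let $\mu=\lfloor(x+y)/2\rfloor$, and let $S$ be the set of those nodes whose lives contain $\mu$. For $u,v\in S$, we have $x\le b(v)\le\mu\le c(u)\le y$. The term $r=x$ of (5), at step $c(u)$, gives
$$e_u\sum_{v\in S}\varphi(v,u)\le C_y-C_{x-1}.$$
Dividing by the sum and adding over $u$ yields $\sum_{u\in S}e_u\le K(C_y-C_{x-1})$.

Every other life lies in $[x,\mu-1]$ or in $[\mu+1,y]$, and each of these contains fewer than $2^{k-1}$ integers. By induction, these lives contribute at most $(k-1)K(C_y-C_{x-1})$ together. This proves the claim.

Apply it to $[1,s]$ with $k=1+\lfloor\log_2s\rfloor$, and use Lemma 8. ∎

By Theorem 4(c), the logarithm cannot be removed in general, even for width at most 4.

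## 6 Fewer Comparisons

The algorithms above may compare every pair of visited nodes, which is too costly for an expensive judge. For comparators, we now replace the lotteries with random knockout rounds.

Consider a queue that runs for $2^h$ *ticks*, numbered from 0. At most $\beta\ge2$ new items are inserted before tick 0, and between any two consecutive ticks. At each tick, the queue removes at most one pending item.

At each tick, at most one pending item is *marked*. The queue does not see the marks. Insertions and marks may depend on the past. An item marked at some tick must also have been marked at all earlier ticks at which it was pending.

**Lemma 12 (Knockout queue).** Let $\kappa=2h+\lceil\log_23\beta\rceil+1$. For every comparator, there is a randomized queue with
$$\mathbb E[W]\le5\kappa\,\mathbb E[N].$$
Here $W$ is the number of ticks with a marked item, and $N$ is the number of items that, at some tick, are pending and beat the marked item. For every $t$, the queue makes at most $\frac32\beta\kappa t$ comparisons during ticks $1,\dots,t$.

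The construction and its proof are in Appendix A.

**Algorithm 4 (Knockouts by class).** Given $h\ge1$, run for $2^h$ *rounds*, numbered from 0. For each $\ell=0,\dots,h$, keep a knockout queue with $\beta=h+1$ and $2^{h-\ell}$ ticks. It ticks at the start of every round divisible by $2^\ell$.

The root and all newly visited nodes enter queue 0. A node removed from queue $\ell$ receives one step in each of $2^\ell$ consecutive rounds, starting with the current one. It then enters queue $\ell+1$.

A round has at most $h+1$ steps, and a queue $\ell\ge1$ receives at most two nodes between ticks. So the limit on insertions is respected.

**Theorem 13 (Guarantee with few comparisons).** Fix a comparator and a subtask decomposition. Let $\rho$ be the number of rounds of Algorithm 4 until $u_m$ is visited or the budget ends, and let $A$ be the charge at that moment. Then
$$\mathbb E[\rho]=O(h)\,\mathbb E[A].$$
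These rounds use at most $(h+1)\rho$ steps and $O(h^2)\rho$ comparisons.

*Proof.* For the analysis, let the algorithm use its whole budget. Mark the active node in any queue where it is pending, and mark nothing once $u_m$ is visited. Each $u_i$ is active from the moment of its visit, so these marks satisfy the conditions of Lemma 12.

Say that a node is in class $\ell$ from its entry into queue $\ell$ until its entry into the next queue. Its effort is then at least $2^\ell-1$. By (1), an active node $u_i$ in class $\ell$ has $\tau_i\ge2^\ell$.

Let $N_\ell$ count the nodes with final demand at least $2^\ell$. This includes every active node that reaches class $\ell$, and every item counted by $N$ in queue $\ell$. If $W_\ell$ is the value of $W$ for that queue, then $\mathbb E[W_\ell]\le5\kappa\,\mathbb E[N_\ell]$, where $\kappa=O(h)$ is the value for queue 0.

Cut the rounds into blocks of length $2^\ell$. Suppose that, at the start of some round, the active node is in class $\ell$. Either it was pending and marked at the tick that opened the block, or it entered the class during the block. The latter happens at most once per node. Hence
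$$\rho\le\sum_\ell2^\ell(W_\ell+N_\ell).$$
As in (4), $\sum_\ell2^\ell N_\ell\le2A$. So $\mathbb E[\rho]\le(10\kappa+2)\,\mathbb E[A]$.

No comparison is made in round 0, when only the root is present. Queue $\ell$ then ticks at most $\rho/2^\ell$ more times. So there are at most $3\beta\kappa\rho$ comparisons in total. ∎

In particular, if the charge never exceeds $B$, a budget of $O(B\log(2B))$ rounds finds $u_m$ with probability at least $\frac12$, by Markov's inequality.

## 7 Conclusion

The guarantee of √LTS does not rest on the existence of rerooting weights. It holds within a factor 2 for inconsistent odds, and within a logarithmic factor for a judge that only names winners. For rankings, the optimal deterministic overhead is $(1+o(1))\ln A$.

For a comparator, the charge counts only the nodes that beat a node of the chosen decomposition. This suggests training a judge on those comparisons alone, though we have run no experiments.

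We do not know whether the constants in Theorems 6 and 7 are optimal, or whether the extra logarithm in Theorem 13 is needed when comparisons are scarce.

## Appendix A: Proof of Lemma 12

The idea is that a knockout round is likely to eliminate the marked item only if many of the participants beat it. In that case, a random participant is worth removing.

**Construction.** The queue has a list of $\kappa-1$ *stages*. There are two stages for each of the periods $2^h,2^{h-1},\dots,2$, in this order, followed by $\lceil\log_23\beta\rceil$ stages of period 1. A stage is *due* at the ticks divisible by its period, so the due stages form a suffix of the list.

Pending items are *awake* or *asleep*, and new items are awake. At each tick, the queue does the following.

1. It wakes all items that were put to sleep by a due stage.
2. It runs the due stages in order. A stage of period $P$ looks at the set $I$ of awake items. If $|I|\le P$, it stores an empty *snapshot* and does nothing else. Otherwise it stores $I$ as its snapshot and pairs the items of $I$ uniformly at random, leaving one out if $|I|$ is odd. In each pair, an item that beats the other stays awake, and the other goes to sleep.
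3. It picks one of $\kappa$ options uniformly at random. Each stage is one option: *draw* a uniform item of its current snapshot, if there is one, and remove that item if it is still pending. The last option is to remove an awake item, if there is one.

**Sizes and comparisons.** We claim that the stages of period $P$ start with at most $3\beta P$ awake items and, for $P\ge2$, leave at most $\beta P$.

At tick 0, there are at most $\beta$ items. At a later tick, each starting item either survived the latest run of the stages of period $2P$, or was inserted since. That run took place at this tick or $P$ ticks earlier. By induction, there are at most $2\beta P+\beta P$ starting items. Two stages then leave at most $\max\{P,\lceil3\beta P/4\rceil\}\le\beta P$ of them. This proves the claim.

The stages of period 1 therefore leave at most one item awake. Also, each stage makes at most $\frac32\beta P$ comparisons once every $P$ ticks, which gives the stated bound on comparisons.

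**Ticks at which the marked item is awake.** If the marked item is awake after step 2, the last option removes it, and this option has probability $1/\kappa$. At most $N$ marked items are ever removed, since each beats itself. So the expected number of these ticks is at most $\kappa\,\mathbb E[N]$.

**Ticks at which the marked item is asleep.** Such an item was already marked when it was put to sleep. Consider a run of a stage of period $P$ whose snapshot has size $n>P$ and contains the marked item $u$. Suppose that $k$ other items of the snapshot beat $u$.

Conditionally on the past, $u$ is put to sleep with probability at most $k/(n-1)\le2k/n$. It then sleeps for at most $P$ ticks.

Call a draw from this snapshot *good* if it returns one of these $k$ items. The snapshot is current for exactly $P$ ticks, because $P$ divides $2^h$. So it yields $Pk/(\kappa n)$ good draws in conditional expectation.

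Let $G$ be the total number of good draws. Summing over all runs of all stages, the expected number of ticks at which the marked item is asleep is at most $2\kappa\,\mathbb E[G]$.

**Counting good draws.** Fix an item $v$, and let $E_v$ be the event that $v$ is counted by $N$. Good draws of $v$ occur only on $E_v$, and $E_v$ is decided by the time $v$ is removed.

At most one draw of $v$ occurs while it is pending. After its removal, $v$ belongs to at most one current snapshot per stage, and to no later snapshot. Each of these snapshots draws $v$ at most $P/(\kappa n)\le1/\kappa$ more times in conditional expectation.

So the expected number of good draws of $v$ is at most $2\Pr(E_v)$, and $\mathbb E[G]\le2\,\mathbb E[N]$. Adding the two kinds of ticks gives
$$\mathbb E[W]\le\kappa\,\mathbb E[N]+4\kappa\,\mathbb E[N]=5\kappa\,\mathbb E[N].\qquad∎$$
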